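# Dimension-Free Bandwidth Selection for Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a large covariance matrix with a banding structure, this paper determines how weak the outermost nonzero subdiagonal may be if the bandwidth is to be recovered without assuming independent components. Suppose the variances are bounded and the $L_{2r}$ and $L_2$ norms of linear combinations of the centered variables are equivalent for some $r\in(1,2]$. Put $\alpha=2-2/r$. If the bandwidth is below half the dimension $p$, a suitably tuned ridge ratio criterion is consistent once the mean squared entry of that subdiagonal is of larger order than $n^{-\alpha}$, however large $p$ is. With four moments this rate is $1/n$. Zhu et al. (2025) obtained $\{\log^5(p\vee n)/n\}^{1/2}$ for sub-Gaussian data with $\log p=o(n^{1/5})$. A median-based criterion, tuned with known moment and contamination bounds, covers every bandwidth. It attains the minimax signal threshold up to absolute constants when the error level is at most $1/8$ and the equivalence constant is at least $2$. The rate $1/n$ cannot be improved over the sub-Gaussian class.

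*Key words and phrases:* Banding, covariance matrix, heavy tails, large $p$ small $n$, minimax threshold, ridge ratio.

## 1. Introduction

Covariance matrices enter most multivariate procedures, and they are hard to estimate when the variables outnumber the observations. If the variables are ordered in time, space or frequency, distant ones are often uncorrelated. Banding and tapering estimators exploit this structure (Bickel and Levina, 2008; Cai, Zhang and Zhou, 2010), and their performance depends on the bandwidth. Qiu and Chen (2015) and Huang, Ing and Tsay (2026) chose it to control the Frobenius and the operator norm risk, respectively. Here the target is the bandwidth itself.

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent and identically distributed $p$-dimensional vectors with covariance matrix $\Sigma=(\sigma_{lm})$. Let $K$ be the bandwidth of $\Sigma$, and let $h(k)$ be the mean squared entry of its $k$th subdiagonal. Several consistent estimators of $K$ are available. Qiu and Chen (2012) worked under a linear model with factorizing moments, and Wang, Xu and Zheng (2023) under a mixing condition. Both assumed eighth moments and a nonvanishing signal on every subdiagonal in the band. Li and Zou (2016) treated a fixed $K$ when all squared entries in the band are of larger order than $\log n/n$. For sub-Gaussian coordinates and $\log p=O(n)$, the convex banding estimator of Bien, Bunea and Xiao (2016) recovers $K$ when $h(k)$ exceeds a multiple of $\log p/n$ throughout the band.

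The closest work is Zhu et al. (2025). Their "valley-cliff" criterion needs a signal on the last subdiagonal only. For sub-Gaussian vectors, whose components need not be independent, their Theorem 2 gives consistency when
$$\log p=o(n^{1/5})\quad\text{and}\quad h(K)\gg\{\log^5(p\vee n)/n\}^{1/2}.\tag{1.1}$$

We show that, for $K<p/2$, bounded variances and a bounded kurtosis of all linear combinations allow (1.1) to be replaced by
$$h(K)\gg 1/n.$$
There is no condition on $p$ or on the eigenvalues of $\Sigma$, and no upper bound on $K$ is supplied to the estimator. If only a norm equivalence of order $2r\in(2,4)$ holds, the rate becomes $n^{-(2-2/r)}$ and remains free of $p$. Both rates are minimax optimal. For larger $K$, the optimal threshold contains an iterated logarithm of $p/(p-K)$, which we also determine.

The dimension disappears because no union bound over individual subdiagonals is taken. The subdiagonal sums of a matrix are the Fourier coefficients of one trigonometric polynomial, so its $L_1$ norm bounds them all at once. Representing diagonals by Fourier integrals is classical (Bhatia, 2000), and such polynomials are standard in Toeplitz covariance estimation (Xiao and Wu, 2012). We apply the representation to a matrix of degenerate U-statistics, with no stationarity assumption. Norm equivalence is familiar from robust covariance estimation (Mendelson and Zhivotovskiy, 2020), where the bounds involve the effective rank. The bounds below do not.

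The rest of the paper is arranged as follows. Section 2 constructs the criterion and gives its properties. Section 3 treats contaminated data, and Section 4 establishes optimality. Section 5 concludes. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Criterion Construction

### 2.1. Motivation and construction

Let $n\ge4$, $p\ge2$, $\mu=E\mathbf X_1$ and $\bar\sigma=\max_l\sigma_{ll}$. Define
$$h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\sigma_{l,l+k}^2,\qquad 0\le k\le p-1 .$$

**Assumption 1.** *$\sigma_{lm}=0$ whenever $|l-m|>K$, and $h(K)>0$.*

We estimate $h(k)$ by $\hat h(k)=(p-k)^{-1}\sum_{l=1}^{p-k}U_{l,l+k}$, where
$$U_{lm}=\frac{(n-4)!}{4\,n!}\sum^{*}(X_{i_1l}-X_{i_2l})(X_{i_1m}-X_{i_2m})(X_{i_3l}-X_{i_4l})(X_{i_3m}-X_{i_4m})$$
and the sum is over distinct $i_1,\dots,i_4$. Expanding the product shows that $\hat h(k)$ is the unbiased statistic of Qiu and Chen (2012, 2015), which is also (2.3) of Zhu et al. (2025).

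Subdiagonals of comparable length will be controlled together. Put
$$j(k)=1+\Big\lfloor\log_2\frac p{p-k}\Big\rfloor,\qquad \mathcal K_j=\{k:j(k)=j\},\qquad J=j(p-1)=1+\lfloor\log_2p\rfloor .$$
The first group $\mathcal K_1$ contains all $k<p/2$.

Given weights $w(k)\in(0,1]$, let $\hat g(k)=w(k)\hat h(k)$ and $\hat g(p)=0$. For a ridge $c_n>0$ and a threshold $\tau\in(0,1)$, define
$$\hat s(k)=\frac{\hat g(k+1)+c_n}{\hat g(k)+c_n},\qquad \hat K=\max\{0\le k\le p-1:\hat s(k)\le\tau\}.\tag{2.1}$$
A ratio with zero denominator is set to $1$, and the maximum of the empty set is $0$. The choice $w\equiv1$ gives the estimator of Zhu et al. (2025).

The ridge has to dominate $\hat g(k)$ only for $k>K$. There the U-statistic is degenerate and has smaller fluctuations, so a much smaller ridge can be used.

### 2.2. Asymptotic properties

Write $\|Y\|_r=(E|Y|^r)^{1/r}$. Without a subscript, $\|\cdot\|$ is the Euclidean or the operator norm.

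**Assumption 2.** *For some $r\in(1,2]$ and $\kappa\ge1$,*
$$\big\|\{u^\top(\mathbf X_1-\mu)\}^2\big\|_r\le\kappa^{1/2}\,u^\top\Sigma u\qquad\text{for all }u\in\mathbb R^p .$$

**Remark 1.** The equivalence constant of the $L_{2r}$ and $L_2$ norms is $\kappa^{1/4}$. For $r=2$, $\kappa$ bounds the kurtosis. Assumption 3 of Zhu et al. (2025) requires bounded variances and
$$E\exp(u^\top\Sigma^{-1/2}\mathbf X_1)\le\exp(K_z^2\|u\|^2).$$
Integrating the resulting tail bound $2\exp\{-y^2/(4K_z^2)\}$ gives Assumption 2 with $r=2$ and $\kappa=64K_z^4$.

Throughout, let
$$\alpha=2-2/r\in(0,1],\qquad q_n=640\,\kappa\,\bar\sigma^2n^{-\alpha}.$$
The first theorem describes the error of $\hat h$ for every $n$ and $p$.

**Theorem 1.** *Under Assumption 2, we can write $\hat h(k)=h(k)+\lambda(k)+\eta(k)$, where for every $j$ and $k$,*
$$\Big\|\max_{k\in\mathcal K_j}|\eta(k)|\Big\|_r\le q_n,\qquad \|\lambda(k)\|_r\le\{q_nh(k)\}^{1/2},\qquad \Big\|\max_{k\in\mathcal K_j}|\lambda(k)|\Big\|_r\le4\bar\sigma q_n^{1/2}.$$

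In particular, $\lambda(k)=0$ almost surely when $h(k)=0$. If $r=2$ and $\kappa,\bar\sigma$ are bounded, then under Assumption 1,
$$\max_{k<p/2}|\hat h(k)-h(k)|=O_p(n^{-1/2}),\qquad\max_{K<k<p/2}|\hat h(k)|=O_p(n^{-1}),$$
uniformly in $p$. Extending the maxima to $k\le p-1$ costs at most a factor $J^{1/2}$.

The next theorem gives the consistency of $\hat K$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $w(k)=w_{j(k)}$ with $w_1,\dots,w_J\in(0,1]$. If $w(K)h(K)\ge5c_n/\tau$, then*
$$P(\hat K\ne K)\le\Big\{\frac{2q_n}{(1-\tau)c_n}\Big\}^r\sum_{j=1}^Jw_j^r+\Big\{\frac{4q_n}{h(K)}\Big\}^{r/2}.\tag{2.2}$$
*Let $r$ and $\tau$ be fixed, let $\kappa$ and $\bar\sigma$ be bounded, and let $p$ and $K$ depend on $n$ arbitrarily. Then $P(\hat K=K)\to1$ in each of the following cases:*

*(i) $w_j=1/j$, $\;n^\alpha c_n\to\infty$ and $h(K)\ge5j(K)c_n/\tau$;*

*(ii) $w_j=1$, $\;n^\alpha c_n/J^{1/r}\to\infty$ and $h(K)\ge5c_n/\tau$.*

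**Remark 2.** If $K<p/2$, then $j(K)=1$. Part (i) then covers any signal with $n^\alpha h(K)\to\infty$, by a suitable choice of $c_n$. Part (ii) concerns the original estimator and contains Theorem 2 of Zhu et al. (2025). With four moments, it lowers the required order from $\{\log^5(p\vee n)/n\}^{1/2}$ to $(\log p)^{1/2}/n$, for every $K\le p-1$.

### 2.3. Tuning parameter selection

Any fixed $\tau\in(0,1)$ is admissible. The ridge can be adapted to the scale of the data without knowing $\kappa$ or $\bar\sigma$. Take
$$w(k)=1-k/p,\qquad c_n=a_n\hat h(0),\tag{2.3}$$
where $a_n>0$ is deterministic. The estimator is then unchanged when all variables are multiplied by a common nonzero constant.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $r$ and $\kappa$ fixed, and use (2.3). If $n^\alpha a_n\to\infty$ and $(1-K/p)h(K)\ge10a_nh(0)/\tau$, then $P(\hat K=K)\to1$. No bound on $p$ or $\bar\sigma$ is required.*

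With four moments, $a_n=\log n/n$ is one such choice.

## 3. Application to Contaminated Data

The bound (2.2) decays only polynomially, and a single outlier can ruin $\hat h$. We now allow up to $\varepsilon n$ observations to be replaced by arbitrary vectors. The replacement may depend on the whole sample and on additional randomness. We use medians of U-statistics, following Joly and Lugosi (2016) and, for outliers, Laforgue, Staerman and Clémençon (2021).

Fix an error level $\delta\in(0,1/8]$ and put
$$B_j=\lceil8\log(2j^2/\delta)+8\varepsilon n\rceil .$$
If $B_j\le n/4$, fix $B_j$ disjoint blocks of $n_j=\lfloor n/B_j\rfloor$ indices, and let $\hat h_b$ be the statistic computed from block $b$. Define
$$\tilde g(k)=B_j^{-\alpha}\operatorname{median}\{\hat h_1(k),\dots,\hat h_{B_j}(k)\},\qquad k\in\mathcal K_j .$$
If $B_j>n/4$, set $\tilde g=0$ on $\mathcal K_j$. Also set $\tilde g(p)=0$. Let $\tilde K$ be given by (2.1) with $\tilde g$ in place of $\hat g$.

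**Theorem 3.** *Suppose the sample before contamination satisfies Assumptions 1 and 2. If*
$$c_n\ge\frac{40q_n}{1-\tau}\qquad\text{and}\qquad h(K)\ge\frac{32B_{j(K)}^\alpha c_n}{\tau},$$
*then $P(\tilde K\ne K)\le\delta$.*

Since $\delta\le1/8$, we have $B_j\le16\{\log(j/\delta)+\varepsilon n\}$. With $\tau=1/2$ and $c_n=80q_n$, it therefore suffices that
$$h(K)\ge C\kappa\bar\sigma^2\Big[\frac{\log\{j(K)/\delta\}}n+\varepsilon\Big]^\alpha\tag{3.1}$$
for an absolute constant $C$. The procedure uses $r$, $\delta$ and upper bounds on $\varepsilon$ and $\kappa\bar\sigma^2$. It uses no information on $K$.

## 4. Minimax Optimality

Let $\mathcal P(M,\rho)$ be the class of distributions that satisfy Assumptions 1 and 2 with $\bar\sigma\le1$, $K\le M$ and $h(K)\ge\rho$. Define the minimax threshold $\rho^*$ as the infimum of all $\rho>0$ for which some estimator of $K$ has error probability at most $\delta$. This must hold for every distribution in $\mathcal P(M,\rho)$ and every contamination of at most $\varepsilon n$ observations. The class is empty for $\rho>1$, so $\rho^*\le1$.

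Define $\rho^*_{\rm sg}$ in the same way, with $\varepsilon=0$ and with Assumption 2 replaced by the requirements that $\Sigma$ be positive definite and
$$E\exp(u^\top\Sigma^{-1/2}\mathbf X_1)\le\exp(\|u\|^2)\qquad\text{for all }u.\tag{4.1}$$
This is the setting of Zhu et al. (2025) with $K_z=1$.

**Theorem 4.** *Let $1\le M\le p-1$, $\delta\in(0,1/8]$ and $\varepsilon\in[0,1]$, and put*
$$s=\frac{\log\{j(M)/\delta\}}n+\varepsilon .$$
*There is an absolute constant $C$ such that:*

*(i) for all $r\in(1,2]$ and $\kappa\ge16$,*
$$2^{-15}\min(1,\kappa s^\alpha)\le\rho^*\le C\min(1,\kappa s^\alpha);$$

*(ii) for $\varepsilon=0$,*
$$2^{-15}\min(1,s)\le\rho^*_{\rm sg}\le C\min(1,s).$$

**Remark 3.** Fix $\kappa$ and $\delta$ and let $\varepsilon=0$. The threshold has order $n^{-\alpha}$ for $M<p/2$. For $M=p-1$ and large $p$, it has order $\min\{1,(\log\log p/n)^\alpha\}$. Part (ii) shows that sub-Gaussian tails give the same order as four moments.

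**Remark 4.** Faster rates are possible in narrower models. For independent components, Remark 2 of Zhu et al. (2025) reports the error bound $\{K\log(p\vee n)/(np)\}^{1/2}$, which is below $1/n$ for very large $p$. We do not improve that bound in that range. Theorem 4(ii) shows that no such gain from a large $p$ is available over the sub-Gaussian class.

Assumption 2 involves all linear combinations. The next result shows that conditions on single coordinates cannot replace it. In particular, the order $\log p/n$ of Bien, Bunea and Xiao (2016) cannot be improved under their marginal assumption.

**Proposition 1.** *For $2\le M\le p-1$, there are distributions $P_0,\dots,P_M$ with mean zero, unit variances and coordinates bounded by $\sqrt2$, with the following properties. Under $P_k$ the bandwidth is $k$ and $h(k)\ge\min(1,\log M/n)/16$. Every estimator of $K$ has error probability at least $1/4$ under at least one $P_k$.*

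## 5. Conclusion

Under norm equivalence and bounded variances, searching over all bandwidths below $p/2$ requires a signal of the same order as deciding between two of them. A weighted valley-cliff criterion attains this order. Its median-based version attains the minimax order for all ranges of bandwidths and under contamination. The constants are large and have not been optimized, and finite-sample tuning has not been studied numerically. Our results concern covariance matrices only, and the corresponding question for precision matrices is not addressed here.

## Supplementary Material

### S1. Three lemmas

For a symmetric $p\times p$ matrix $A$ and $I\subset\{1,\dots,p\}$, put
$$t_k^I(A)=\sum_{l:\ l\in I,\ l+k\in I}A_{l,l+k},\qquad 0\le k\le p-1.$$
We write $t_k$ when $I=\{1,\dots,p\}$. The symbol $\circ$ denotes the entrywise product.

**Lemma 1.** *Let $A$ be a random symmetric matrix and $Q$ a deterministic symmetric matrix with $\|a^\top Aa\|_r\le a^\top Qa$ for all $a\in\mathbb R^p$. Then, for every $I$,*
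$$\Big\|\max_{0\le k\le p-1}|t_k^I(A)|\Big\|_r\le\sum_{l\in I}Q_{ll}.$$

*Proof.* Let $x_\omega$ and $y_\omega$ have coordinates $\cos(l\omega)$ and $\sin(l\omega)$ for $l\in I$, and zero elsewhere. Then
$$F_A(\omega):=x_\omega^\top Ax_\omega+y_\omega^\top Ay_\omega=t_0^I(A)+2\sum_{k\ge1}t_k^I(A)\cos(k\omega).$$
Hence $t_k^I(A)=(2\pi)^{-1}\int_0^{2\pi}F_A(\omega)\cos(k\omega)\,d\omega$, and so
$$\max_k|t_k^I(A)|\le\frac1{2\pi}\int_0^{2\pi}|F_A(\omega)|\,d\omega .$$
By hypothesis, $\|F_A(\omega)\|_r\le F_Q(\omega)$. Minkowski's integral inequality now bounds the $L_r$ norm of the right side by $(2\pi)^{-1}\int_0^{2\pi}F_Q(\omega)\,d\omega=t_0^I(Q)$. $\square$

Let $N=\lfloor n/2\rfloor$, so that $N\ge2$ and $N\ge2n/5$. For $i\le N$, put $W_i=(\mathbf X_{2i-1}-\mathbf X_{2i})/\sqrt2$ and $G_i=W_iW_i^\top-\Sigma$. The $W_i$ are i.i.d. with mean zero and covariance $\Sigma$. Define
$$\Delta=\frac1N\sum_iG_i,\qquad D=\binom N2^{-1}\sum_{i<i'}G_i\circ G_{i'},\qquad e_n=160\kappa n^{-\alpha}.$$
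Note that $e_n\ge64\kappa N^{-\alpha}$ and $q_n=4\bar\sigma^2e_n$.

**Lemma 2.** *Under Assumption 2, for all $a\in\mathbb R^p$ and all $l,m$,*
$$\|a^\top Da\|_r\le e_n\,a^\top(\Sigma\circ\Sigma)a,\qquad\|a^\top(\Sigma\circ\Delta)a\|_r\le e_n^{1/2}\,a^\top(\Sigma\circ\Sigma)a,$$
*and $\|\Delta_{lm}\|_r\le(e_n\sigma_{ll}\sigma_{mm})^{1/2}$.*

*Proof.* The triangle inequality in $L_{2r}$ gives $\|(u^\top W_1)^2\|_r\le2\kappa^{1/2}u^\top\Sigma u$. Writing a positive semidefinite matrix $H$ as a sum of matrices $uu^\top$, we get
$$\|W_1^\top HW_1\|_r\le2\kappa^{1/2}\operatorname{tr}(H\Sigma).\tag{S.1}$$

We use the inequality of von Bahr and Esseen (1965): for martingale differences $Y_i$ and $1\le r\le2$,
$$E\Big|\sum_iY_i\Big|^r\le2\sum_iE|Y_i|^r .$$
For the mean $\bar Y$ of $N$ i.i.d. variables, it gives
$$\|\bar Y-EY_1\|_r\le4N^{-\alpha/2}\|Y_1\|_r.\tag{S.2}$$

Let $A=\operatorname{diag}(a)$ and $V=\operatorname{tr}(A\Sigma A\Sigma)=a^\top(\Sigma\circ\Sigma)a$. The variable $a^\top(\Sigma\circ\Delta)a$ is the centered mean of $Y_i=W_i^\top A\Sigma AW_i$, and $\|Y_1\|_r\le2\kappa^{1/2}V$ by (S.1). Thus (S.2) gives the second bound. The third follows from (S.2) with $Y_i=W_{il}W_{im}$, because $\|Y_1\|_r\le2(\kappa\sigma_{ll}\sigma_{mm})^{1/2}$ by the Cauchy–Schwarz inequality.

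For the first bound, let $f=(W_1^\top AW_2)^2$. Conditioning on $W_2$ and then using (S.1),
$$\|f\|_r\le2\kappa^{1/2}\|W_2^\top A\Sigma AW_2\|_r\le4\kappa V .$$
Put $f_{ii'}=a^\top(G_i\circ G_{i'})a$. Then
$$f_{12}=f-E(f\mid W_1)-E(f\mid W_2)+Ef,$$
so $\|f_{12}\|_r\le16\kappa V$. The sums $\sum_{i<i'}f_{ii'}$, indexed by $i'$, are martingale differences. Given $W_{i'}$, the terms of each such sum are independent and centered. Applying the von Bahr–Esseen inequality twice gives
$$E\Big|\sum_{i'}\sum_{i<i'}f_{ii'}\Big|^r\le4\binom N2E|f_{12}|^r .$$
Since $\binom N2\ge N^2/4$, we obtain $\|a^\top Da\|_r\le4N^{-\alpha}\|f_{12}\|_r\le64\kappa N^{-\alpha}V$. $\square$

**Lemma 3.** *Suppose $c_n>0$, $|\hat g(k)|\le(1-\tau)c_n/2$ for all $K<k\le p$, and $\hat g(K)\ge2c_n/\tau$. Then (2.1) gives $\hat K=K$.*

*Proof.* For $k>K$, we have $\hat s(k)\ge(1+\tau)/(3-\tau)$, which exceeds $\tau$ because $(1-\tau)^2>0$. At $k=K$, the numerator is at most $2c_n$ and the denominator is at least $2c_n/\tau$. $\square$

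### S2. Proofs for Section 2

**Proof of Theorem 1.** We use the permutation representation of Hoeffding (1963). The matrix $U=(U_{lm})$ is the average, over all $n!$ orderings of the sample, of
$$\binom N2^{-1}\sum_{i<i'}(W_iW_i^\top)\circ(W_{i'}W_{i'}^\top)=\Sigma\circ\Sigma+2\Sigma\circ\Delta+D .$$
Let $\lambda(k)$ and $\eta(k)$ be the corresponding averages of $2t_k(\Sigma\circ\Delta)/(p-k)$ and $t_k(D)/(p-k)$. Then $\hat h=h+\lambda+\eta$. By the triangle inequality, it suffices to prove the bounds for one ordering.

For $k\in\mathcal K_j$, we have $2^{-j}p<p-k\le2^{1-j}p$. Let $I_j$ consist of the first and the last $\lfloor2^{1-j}p\rfloor$ coordinates. Every pair $(l,l+k)$ with $k\in\mathcal K_j$ has both members in $I_j$, so $t_k=t_k^{I_j}$. Moreover,
$$\sum_{l\in I_j}\sigma_{ll}^2\le4\bar\sigma^2\,2^{-j}p .$$
Apply Lemma 1 to $D$ with $Q=e_n\Sigma\circ\Sigma$, and to $\Sigma\circ\Delta$ with $Q=e_n^{1/2}\Sigma\circ\Sigma$. Lemma 2 verifies its hypothesis in both cases. This gives
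$$\Big\|\max_{k\in\mathcal K_j}|\eta(k)|\Big\|_r\le4\bar\sigma^2e_n=q_n,\qquad\Big\|\max_{k\in\mathcal K_j}|\lambda(k)|\Big\|_r\le8\bar\sigma^2e_n^{1/2}=4\bar\sigma q_n^{1/2}.$$
Finally, the last bound in Lemma 2 gives
$$\|\lambda(k)\|_r\le\frac{2e_n^{1/2}}{p-k}\sum_{l=1}^{p-k}|\sigma_{l,l+k}|(\sigma_{ll}\sigma_{l+k,l+k})^{1/2}.\tag{S.3}$$
By the Cauchy–Schwarz inequality, this is at most $2\bar\sigma\{e_nh(k)\}^{1/2}=\{q_nh(k)\}^{1/2}$. $\square$

**Proof of Theorem 2.** Consider the event
$$\max_kw(k)|\eta(k)|\le(1-\tau)c_n/2,\qquad|\lambda(K)|\le h(K)/2.\tag{S.4}$$
By Theorem 1, Markov's inequality and a union bound over $j$, its complement has probability at most the right side of (2.2).

For $K<k\le p-1$, we have $\hat g(k)=w(k)\eta(k)$ almost surely. On (S.4), we also have
$$\hat g(K)\ge w(K)h(K)/2-c_n/2\ge2c_n/\tau .$$
Lemma 3 then gives $\hat K=K$, which proves (2.2).

The sum $\sum_jw_j^r$ is at most $r/(r-1)$ in case (i) and equals $J$ in case (ii). In both cases $h(K)\ge c_n$, so both terms of (2.2) tend to zero. $\square$

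**Proof of Corollary 1.** Use Lemma 1 with $I=\{1,\dots,p\}$, and use (S.3) with $\sum_l\sigma_{ll}\sigma_{l+k,l+k}\le p\,h(0)$. For $w(k)=1-k/p$, these give
$$\Big\|\max_kw(k)|\eta(k)|\Big\|_r\le e_nh(0),\qquad\|w(k)\lambda(k)\|_r\le2\{e_nh(0)w(k)h(k)\}^{1/2}.$$
Taking $k=0$ shows that $\hat h(0)/h(0)\to1$ in probability. Hence, with probability tending to one, $a_nh(0)/2\le c_n\le2a_nh(0)$, and consequently $w(K)h(K)\ge5c_n/\tau$.

Since $e_n/a_n\to0$, the same two bounds show that (S.4) holds with probability tending to one. Lemma 3 is deterministic, so it applies to the random ridge as in the preceding proof. $\square$

### S3. Proof of Theorem 3

Write $B=B_{j(K)}$. The hypotheses give
$$\bar\sigma^2\ge h(K)\ge1280B^\alpha q_n.\tag{S.5}$$
Thus $(B/n)^\alpha<1/4$, and hence $B<n/4$. For each $j$ with $B_j\le n/4$, we have $n_j\ge4$ and $n_j\ge4n/(5B_j)$. Therefore $q_{n_j}\le(5/4)B_j^\alpha q_n$.

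Fix such a $j$, and apply Theorem 1 to each block before contamination. Call block $b$ regular if
$$\max_{k\in\mathcal K_j}|\eta_b(k)|\le16q_{n_j}$$
and, when $j=j(K)$, also $|\lambda_b(K)|\le16\{q_{n_j}h(K)\}^{1/2}$. By Markov's inequality, each block is irregular with probability at most $1/8$. The blocks are independent. By Hoeffding's inequality, the probability that at least $3B_j/8$ of them are irregular is at most $\exp(-B_j/8)\le\delta/(2j^2)$. These bounds sum over $j$ to less than $\delta$.

Contamination affects at most $\varepsilon n\le B_j/8$ blocks. Hence, with probability at least $1-\delta$, for every such $j$ more than half of the blocks are both regular and unaffected. On this event, any interval that contains their values also contains the median.

For $k>K$, it follows that $|\tilde g(k)|\le20q_n\le(1-\tau)c_n/2$. This is also true in the groups where $\tilde g=0$. For $j=j(K)$, (S.5) gives $h(K)\ge1024q_{n_j}$, so regular blocks satisfy $|\lambda_b(K)|\le h(K)/2$. Hence
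$$\tilde g(K)\ge B^{-\alpha}h(K)/2-20q_n\ge16c_n/\tau-c_n/2\ge2c_n/\tau .$$
Lemma 3 completes the proof. $\square$

### S4. Proofs for Section 4

We use the following standard facts (Tsybakov, 2009, Chapter 2). For probability measures $P,Q$ and any event $\mathcal E$,
$$P(\mathcal E)+Q(\mathcal E^c)\ge\max\{1-\mathrm{TV}(P,Q),\ \tfrac12e^{-\mathrm{KL}(Q,P)}\}.\tag{S.6}$$
Also $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le(\chi^2)^{1/2}/2$. None of these divergences increases when the same random map is applied to both measures.

The use of a rare component below follows lower bounds for heavy-tailed means (Devroye et al., 2016). The argument for contamination is of the type used by Chen, Gao and Ren (2018).

**Proof of Theorem 4.** The upper bounds follow from Theorem 3 with $\tau=1/2$ and $c_n=80\cdot640\,\kappa n^{-\alpha}$, as in (3.1), together with Remark 1 and the trivial bound $1$. We prove the lower bounds in three steps.

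*Step 1: a family of Gaussian mixtures.* Let $T_k$ have ones where $|l-m|=k$ and zeros elsewhere. Fix $K_0\ge0$, and put $S=T_{K_0}$ if $K_0\ge1$ and $S=0$ otherwise. Let $A_1,\dots,A_L$ be symmetric zero–one matrices such that:

- $A_i$ is supported on $|l-m|=k_i$, where $K_0<k_i\le M$, and fills at least half of that subdiagonal;
- $\sum_iA_i$ has row sums at most $2$.

Then $\|S\|\le2$, $\|A_i\|\le2$, and $\|\sum_i\zeta_iA_i\|\le2$ for all signs $\zeta_i$.

Let $\beta\in(0,1]$ and $v,\theta\in(0,1/2]$. Under $Q_0$, let $R\sim\mathrm{Bernoulli}(\beta)$ and the uniform signs $\zeta_1,\dots,\zeta_L$ be independent. For $i\ge1$, let $Q_i$ have density $1+\theta R\zeta_i$ with respect to $Q_0$. Given $(R,\zeta)$, draw $\mathbf X\sim N(0,\Gamma)$, where
$$\Gamma=(1-v)I_p+\frac S8+\frac{vR}\beta\Big(I_p+\frac14\sum_i\zeta_iA_i\Big).$$
This matrix is positive definite. Let $P_i$ be the law of $\mathbf X$ under $Q_i$. With $A_0=0$, its covariance matrix is
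$$\Sigma_i=I_p+S/8+v\theta A_i/4\succeq(5/8)I_p ,$$
which has unit diagonal. Under $P_0$ the bandwidth is $K_0$ and $h(K_0)\ge1/64$. Under $P_i$, $i\ge1$, it is $k_i$ and $h(k_i)\ge v^2\theta^2/32$.

Under every $Q_i$, $R$ is Bernoulli$(\beta)$, and
$$u^\top\Gamma u\le u^\top\Sigma_iu+\frac{3vR}{2\beta}\|u\|^2 .$$
A squared standard normal variable has $L_r$ norm at most $\sqrt3$. Hence
$$\|(u^\top\mathbf X)^2\|_r\le\sqrt3\,(1+2.4\,v\beta^{-\alpha/2})\,u^\top\Sigma_iu .$$
If $\kappa\ge16$ and $v^2\le\kappa\beta^\alpha/64$, the factor on the right is at most $0.55\sqrt3\,\kappa^{1/2}<\kappa^{1/2}$. So Assumption 2 holds.

If instead $\beta=1$ and $v=1/2$, then
$$2\Sigma_i-\Gamma=I_p+\frac S8+\frac{\theta A_i}4-\frac18\sum_{i'}\zeta_{i'}A_{i'}\succeq0 .$$
The conditional Gaussian moment generating function then gives (4.1).

*Step 2: choice of parameters.* Put
$$t=\min\Big[1,\ \max\Big\{\frac{\log(1/\delta)}n,\ \varepsilon,\ \frac{\log j(M)}n\Big\}\Big]\ge\frac{\min(1,s)}3 .$$
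For part (i), take $\beta=t$, $\theta=1/2$ and $v^2=\min(1/4,\kappa t^\alpha/64)$. Then
$$v^2\theta^2/32\ge2^{-13}\min(1,\kappa t^\alpha)\ge2^{-15}\min(1,\kappa s^\alpha).$$
For part (ii), take $\beta=1$, $v=1/2$ and $\theta^2=t/4$. Then $v^2\theta^2/32=t/512\ge2^{-15}\min(1,s)$.

In both parts, $\beta\theta^2=t/4$, and all $P_i$ belong to the relevant class with $\rho$ equal to the asserted lower bound. It remains to choose the $A_i$ so that every estimator has error probability above $\delta$ under some $P_i$.

*Step 3: three cases,* according to which term attains the maximum in $t$.

(a) *The term $\log(1/\delta)/n$.* Take $L=1$, $K_0=M-1$ and $A_1=T_M$. Then
$$\mathrm{KL}(P_1^{\otimes n},P_0^{\otimes n})\le n\beta\theta^2\le\tfrac14\log(1/\delta).$$
By (S.6), the two error probabilities sum to at least $\delta^{1/4}/2$. This exceeds $2\delta$ for $\delta\le1/8$.

(b) *The term $\varepsilon$,* which occurs only in part (i). For the same pair,
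$$\mathrm{TV}(P_0,P_1)\le\beta\theta/2\le\varepsilon/4 .$$
Couple a sample from $P_1$ with a sample from $P_0$ so that each pair of observations differs with probability at most $\varepsilon/4$. Replace the first sample by the second whenever they differ in at most $\varepsilon n$ places. By Markov's inequality, this happens with probability at least $3/4$. The law of the contaminated sample is therefore within total variation $1/4$ of $P_0^{\otimes n}$. The two error probabilities sum to at least $3/4>2\delta$.

(c) *The term $\log j(M)/n$.* Here $j(M)\ge1/\delta\ge8$. Take $K_0=0$ and $L=\lfloor j(M)/2\rfloor\ge j(M)^{1/2}$. Put $d_0=0$ and, for $1\le i\le L$,
$$d_i=4^{i-1}(p-M),\qquad k_i=p-d_i\le M .$$
Then $d_L\le2^{j(M)-2}(p-M)\le p/2$. Let $A_i$ have ones at $(l,l+k_i)$ and $(l+k_i,l)$ for $d_{i-1}<l\le d_i-d_{i-1}$. It fills $d_i-2d_{i-1}\ge d_i/2$ of the $d_i$ positions on its subdiagonal. Both $l$ and $p+1-(l+k_i)$ lie in $(d_{i-1},d_i]$. So all these pairs of coordinates are disjoint, and the conditions of Step 1 hold.

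Under $Q_0$, the variables $R\zeta_i$ are centered and orthogonal. Therefore
$$\chi^2\Big(\frac1L\sum_{i=1}^LQ_i^{\otimes n},\,Q_0^{\otimes n}\Big)=\frac{(1+\beta\theta^2)^n-1}L\le\frac{j(M)^{1/4}}L\le1 .$$
The total variation distance is at most $1/2$. By (S.6), any estimator $\check K$ satisfies
$$P_0^{\otimes n}(\check K\ne0)+\frac1L\sum_{i=1}^LP_i^{\otimes n}(\check K=0)\ge\frac12>2\delta .$$
This completes the proof. $\square$

**Proof of Proposition 1.** Put $\theta^2=\min(1/4,\log M/n)$. Let $\phi$ be uniform on $[0,2\pi)$. Independently, let $\omega$ be uniform on $[0,2\pi)$ under $P_0$, and let it have density $\{1+\theta\cos(k\omega)\}/(2\pi)$ under $P_k$, $k\ge1$. Set $X_l=\sqrt2\cos(l\omega+\phi)$.

Then $EX_l=0$ and $EX_lX_m=E\cos\{(l-m)\omega\}$. The covariance matrix is thus $I_p$ under $P_0$ and $I_p+\theta T_k/2$ under $P_k$. For $k\ge1$, this gives $h(k)=\theta^2/4\ge\min(1,\log M/n)/16$.

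The functions $\cos(k\omega)$ are centered and orthogonal. Hence the $\chi^2$ divergence of $M^{-1}\sum_{k\ge1}P_k^{\otimes n}$ from $P_0^{\otimes n}$ is at most
$$\frac{(1+\theta^2/2)^n-1}M\le1 .$$
The conclusion follows from (S.6) as in case (c). $\square$

## References

Bhatia, R. (2000). Pinching, trimming, truncating, and averaging of matrices. *The American Mathematical Monthly* **107**, 602–608.

Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *The Annals of Statistics* **36**, 199–227.

Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. *Journal of the American Statistical Association* **111**, 834–845.

Cai, T. T., Zhang, C. H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *The Annals of Statistics* **38**, 2118–2144.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics* **46**, 1932–1960.

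Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics* **44**, 2695–2725.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. *arXiv:2612.19313*.

Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. *Stochastic Processes and their Applications* **126**, 3760–3773.

Laforgue, P., Staerman, G. and Clémençon, S. (2021). Generalization bounds in the presence of outliers: A median-of-means study. In *Proceedings of the 38th International Conference on Machine Learning*. *arXiv:2006.05240*.

Li, D. and Zou, H. (2016). SURE information criteria for large covariance matrix estimation and their asymptotic properties. *IEEE Transactions on Information Theory* **62**, 2153–2169.

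Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *The Annals of Statistics* **48**, 1648–1664.

Qiu, Y. and Chen, S. X. (2012). Test for bandedness of high-dimensional covariance matrices and bandwidth estimation. *The Annals of Statistics* **40**, 1285–1314.

Qiu, Y. and Chen, S. X. (2015). Bandwidth selection for high-dimensional covariance matrix estimation. *Journal of the American Statistical Association* **110**, 1160–1174.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* **36**, 299–303.

Wang, X., Xu, G. and Zheng, S. (2023). Adaptive tests for bandedness of high-dimensional covariance matrices. *Statistica Sinica* **33**, 1673–1696.

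Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *The Annals of Statistics* **40**, 466–493.

Zhu, X., Guo, J., Guo, X., Zhu, L. and Zheng, J. (2025). Bandwidth selection for large covariance and precision matrices. *Statistica Sinica* **35**, 321–341.
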